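\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\AoI}{\text{AoI}}
\newcommand{\VarD}{\text{VarD}}
\newcommand{\Aave}{A^{\text{ave}}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Age-Delay Tradeoffs in Non-Preemptive M/G/1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many systems must keep a destination fresh and also deliver every update they generate. We study the tradeoff between age of information and packet delay in such a system, with Poisson updates and a single server that may idle but can neither preempt nor drop a packet. We characterize the minimum average age $A_{\min}$ for every service time distribution with a finite second moment. If the distribution is also continuous, we prove a strong tradeoff at every load below one: the delay and its variance grow without bound as the age approaches $A_{\min}$. If it has a bounded density, continuous on $(0,\infty)$, and finite moments of all orders, then the least delay at age $A_{\min}+\eps$ is asymptotic to $C/\sqrt{\eps}$. We identify the constant $C$, and show that the least delay variance is $\Theta(1/\eps)$. The strong tradeoff persists at every load when the designer also chooses the service time distribution, with a given mean. For deterministic service, it holds above a critical load of about $0.659$ and fails below it.
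\end{abstract}

\section{Introduction}

A stream of status updates often serves two purposes. A monitor needs the latest update, while a log needs all of them. Age of information (AoI), the time elapsed since the newest delivered update was generated~\cite{kaul}, measures how well the first need is met. Packet delay measures the second. In this work, we determine what near-minimum age costs in delay, when updates are Poisson and a transmission cannot be interrupted.

Several ways of reducing age are known. They include discarding old packets~\cite{costa}, last come first serve (LCFS) scheduling~\cite{bedewy}, and preempting slow transmissions~\cite{li,moltafet}. Deliberate idling was shown to help in~\cite{sun}, for a source that generates updates at will, and in~\cite{zouwait}, for Poisson updates that may be discarded. The age under work-conserving, non-preemptive LCFS with no discarding was derived in~\cite{inoue}.

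The closest work is that of Talak and Modiano~\cite{tm1,tm2}. They forbade packet drops, and posed the problem of minimizing delay, or its variance, under an age constraint. They called the tradeoff \emph{strong} if this minimum diverges as the age approaches its least value. They argued that it is strong when the service time distribution can be designed, because preemptive LCFS approaches the least age only as the second moment of the service time diverges.

For mean delay, that argument relies on the Pollaczek-Khinchine formula, which does not apply under preemption. With Poisson updates at rate $\lambda$ and service rate $\mu$, preemptive-resume LCFS has mean delay $1/(\mu-\lambda)$ for every service time distribution~\cite{kleinrock}. The mean delay statement of~\cite{tm1} therefore fails when such preemption is allowed, although the variance statement is unaffected. Without preemption, the least age of~\cite{tm1} cannot be approached, so the argument does not apply. This leaves open whether a non-preemptive system has a strong tradeoff.

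We prove that it does, for a different reason, and that no heavy tails are needed. For Poisson updates and a server that may idle, the tradeoff is strong for \emph{every fixed} continuous service time distribution with a finite second moment, at \emph{every} load below one. This includes a lightly loaded M/M/1 queue. Our main result is the exact first-order behavior of the tradeoff curve, when the service time has a bounded continuous density and finite moments. The least delay at age $A_{\min}+\eps$ is then asymptotic to $C/\sqrt{\eps}$, where $C$ involves the first zero of the Airy function. We also prove the strong tradeoff, without a rate, for the non-preemptive Poisson version of the joint design problem of~\cite{tm1}.

Square-root and logarithmic delay laws are known for power control~\cite{berry,neely}, and a drift control problem of the type that gives our constant appears in dynamic pricing~\cite{kim}. In those models, the cost of changing a rate is part of the problem data. Here it has to be derived from the age process, which also has memory. We use the standard Lagrangian method for constrained Markov decision problems~\cite{altman}, and we measure the age against the age at the source, as in~\cite{zourel}.

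Section~\ref{sec:model} sets up the problem and Section~\ref{sec:min} finds the minimum age. The tradeoff theorems are in Section~\ref{sec:trade}. Section~\ref{sec:special} gives two cases in which the delay stays bounded, and Section~\ref{sec:conc} concludes.

\section{System Model}
\label{sec:model}

Packets are generated at the points $t_1<t_2<\cdots$ of a Poisson process. We choose the unit of time so that its rate is $\lambda=1$. Service times are i.i.d., independent of the generation process, and distributed as $S\sim F_S$, with $\E[S]=\rho\in(0,1)$. The system starts empty.

A policy decides when each service begins and which waiting packet receives it. It may use the entire past, randomize, and idle. It does not know a service time in advance, cannot interrupt a service, and cannot drop a packet.

\subsection{Delay and Age of Information}

Let $D_i$ be the time from the generation of packet $i$ to its delivery. The age $A(t)$ is $t$ minus the largest generation time among the packets delivered by time $t$, counting a fictitious packet generated and delivered at time $0$. As in~\cite{tm1},
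\[
D=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E[D_i],\qquad
\Aave=\limsup_{t\to\infty}\frac1t\int_0^t\E[A(s)]\,ds .
\]
The delay variance $\VarD$ is the limit superior of the variance of the delay of a packet drawn uniformly from the first $n$. A policy is \emph{admissible} if $D<\infty$. We assume $\E[S^2]<\infty$, since otherwise every admissible policy has infinite average age (Appendix~\ref{app:cycle}).

\subsection{Age-Delay Tradeoff Problems}

For a given $F_S$, define
\[
A_{\min}=\inf \Aave,\qquad
T(\AoI)=\inf\{D:\Aave\le\AoI\},\qquad
V(\AoI)=\inf\{\VarD:\Aave\le\AoI\},
\]
where the infima are over admissible policies. We write $A^*_{\min}$, $T^*$ and $V^*$ when the infima are also over all $F_S$ with mean $\rho$. The tradeoff is \emph{strong} if $T(\AoI)\to\infty$ as $\AoI\downarrow A_{\min}$, and likewise for $V$, $T^*$ and $V^*$. Throughout, $C$ denotes a positive constant that may change from line to line.

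\section{Minimum Average Age}
\label{sec:min}

We first express the age as a cost per service, and then minimize that cost.

\subsection{Service Cycles}

Let the $n$th service begin at time $b_n$ and last $S_n$, and put $b_0=0$. We call $[b_n,b_{n+1})$ the $n$th \emph{cycle}, and write $\mathcal F_n$ for the history at its start. The \emph{backlog} $Q_n$ is the number of packets left waiting when this service begins. With $g(t)$ the last generation time up to $t$, set
\[
y_n=b_n-g(b_n),\qquad u_n=b_n+S_n-g(b_n+S_n),\qquad d_n=g(b_n+S_n)-g(b_n).
\]
Thus $y_n$ and $u_n$ are the ages of the newest packet at the start and at the end of the service. Given $y_n=y$ and $S_n=s$, we have $(u,d)=(y+s,0)$ with probability $e^{-s}$. Otherwise, $u$ has density $e^{-u}$ on $(0,s)$ and $d=y+s-u$. We write $\E_y$ and $\Prob_y$ when starting from state $y$.

Let $N_n$ packets be generated during the service. Put $W_n=1$ if a packet is generated during the idle period that follows, its end included, and $W_n=0$ otherwise. If $W_n=1$, let $J_n$ be the time from the first such packet to $b_{n+1}$, and let $N'_n$ count the further packets in that time. If $W_n=0$, both are zero. Then
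\begin{equation}\label{eq:dyn}
Q_{n+1}=Q_n+N_n+W_n+N_n'-1,\qquad y_{n+1}=(1-W_n)u_n+v_n,
\end{equation}
where the second equation defines $v_n\ge0$.

Let $K_n$ be the integral of $g(t)-g(b_n)$ over $[b_n,b_{n+1}-J_n)$. Define
\[
\beta(s)=s-1+e^{-s},\quad \kappa(s)=\tfrac12s^2-\beta(s),\quad
\beta=\E[\beta(S)],\quad\kappa=\E[\kappa(S)],\quad p_0=\E[e^{-S}].
\]
Both $\beta=\rho-1+p_0$ and $\kappa$ are positive. Since the generation rate is one, the idle time other than $J_n$ has the same conditional mean as $W_n$, given the history at the end of the service. Also, $\E[g(b_n+t)-g(b_n)\mid\mathcal F_n]=y_n(1-e^{-t})+\beta(t)$. Hence
\begin{equation}\label{eq:K}
\E[K_n\mid\mathcal F_n]=\kappa+\beta y_n+\E[d_nW_n\mid\mathcal F_n].
\end{equation}

Long-run averages need not converge under a general policy. We therefore let $\av{Y}$ be the limit of $\frac1n\sum_{k\le n}\E[Y_k]$ along a fixed free ultrafilter. This operation is linear and monotone, and lies between the lower and upper limits. Moreover, $\av{Y_{n+1}-Y_n}=0$ whenever $\E|Y_n|=o(n)$.

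\begin{framed}
\begin{lemma}\label{lem:cycle}
Under any admissible policy, $\E[Q_n]$ and $\E[y_n]$ are $O(\sqrt n)$, and
\[
\av{Q}\le D,\qquad \av{W+J}=1-\rho,\qquad \av{y^2}\le\frac{2}{1-p_0},\qquad \Aave\ge1+\rho+\av{K}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:cycle}.
\end{IEEEproof}

\subsection{Scheduling Rules}

Imagine for now that a packet is always available. A \emph{rule} chooses $W$ as a possibly randomized function of $(u,d)$. It either \emph{starts} the next service at once ($W=0$), or \emph{waits} for the next packet and starts then ($W=1$). Under a rule, $y_{n+1}=(1-W_n)u_n$ is a Markov chain.

A rule is \emph{regular} if, for some finite $\bar u$, it waits whenever $d=0$ and $u>\bar u$. Let $\tau$ count the cycles up to and including the first wait. From any state, a fixed number of services without arrivals causes a wait, with probability bounded away from zero. So $\tau$ has an exponential tail, uniformly in the initial state. Also, $y_{n+1}\le\max\{\bar u,S_n\}$. The chain therefore has a unique stationary law $m$, with finite mean and $m(\{0\})\ge1/\E_0[\tau]$. Define
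\[
\ell=\rho+\Prob_m[W=1]=\rho+\frac1{\E_0[\tau]},\qquad w(y)=\frac{\E_y[\tau]}{\E_0[\tau]} .
\]
Here $\ell$ is the mean cycle length. The function $w$ is bounded, $w(0)=1$, and conditioning on the first cycle gives
\begin{equation}\label{eq:w}
w(y)=\ell-\rho+\E_y[(1-W)w(u)]\ \ge\ \ell-\rho .
\end{equation}

To \emph{implement} a rule in the real system, we serve the first packet at once and then follow the rule. If it calls for a start when no packet is present, the server makes a \emph{forced wait}. This requires $Q_n=d_n=0$. Each service goes to the newest packet generated so far if that packet is still waiting, and to the oldest waiting packet otherwise. We call a policy \emph{simple} if it implements a rule in every cycle, not necessarily the same one, and regenerates at $(Q,y)=(0,0)$ with finite mean return time.

\begin{framed}
\begin{lemma}\label{lem:impl}
Implementing a regular rule with $\ell<1$ gives a simple admissible policy. The long-run fraction of its cycles that end in a forced wait is at most $(1-\ell)/(\ell-\rho)$.
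\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $M_n=Q_n-w(y_n)$. By \eqref{eq:dyn},
\begin{equation}\label{eq:M}
M_{n+1}-M_n=N_n-1+w(y_n)-(1-W_n)w(u_n).
\end{equation}
By \eqref{eq:w}, this has conditional mean $\ell-1+\E[w(u_n)\I_{\{\text{forced wait}\}}\mid\mathcal F_n]$. Its second moment is bounded, so $\E[M_{n+1}^2-M_n^2\mid\mathcal F_n]\le C-2(1-\ell)Q_n$. Hence $\av{Q}<\infty$. The drift of $M$ is $\ell-1<0$ while $Q\ge1$, so $Q=0$ is reached in finite mean time. From there, a service without arrivals leads to $(0,0)$, and the policy is simple. Simple policies have $D=\rho+\av{Q}$ (Appendix~\ref{app:cycle}). The last claim follows from $\av{M_{n+1}-M_n}=0$ and $w\ge\ell-\rho$.
\end{IEEEproof}

\subsection{The Optimal Rule}

Delivering every packet requires a mean cycle length of one. We attach a price $\gamma\ge0$ to time, which leads to the equation
\begin{equation}\label{eq:bell}
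c+H(y)=\gamma\rho+\kappa+\beta y+\E_y\big[\min\{H(u),\,d+\gamma\}\big],\qquad H(0)=0.
\end{equation}
Put $Z=d+\gamma-H(u)$. A rule is \emph{greedy} for $\gamma$ if it starts when $Z>0$ and waits when $Z<0$. The greedy rule that starts on ties is denoted by $W^*=\I_{\{Z<0\}}$. Let $\Lambda=\rho/(1-p_0)$.

\begin{framed}
\begin{lemma}\label{lem:bell}
Equation \eqref{eq:bell} has exactly one solution $(c(\gamma),H_\gamma)$ in which $H_\gamma$ is concave with slopes in $[\beta,\Lambda]$. Greedy rules are regular. If a greedy rule for $\gamma$ has mean cycle length $\ell$, then
\begin{equation}\label{eq:super}
c(\gamma')\le c(\gamma)+\ell\,(\gamma'-\gamma)\qquad\text{for all }\gamma'\ge0 .
\end{equation}
The pair $(c-\kappa,H)$ is continuous in $(\gamma,F_S)$. Here $H$ converges locally uniformly, and $F_S$ converges weakly with bounded second moments.
\end{lemma}
\end{framed}
\begin{IEEEproof}
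See Appendix~\ref{app:bell}.
\end{IEEEproof}

Let $\theta_\gamma=H_\gamma^{-1}(\gamma)$. When $d=0$, there is nothing new to send. A greedy rule then sends an old packet if $u<\theta_\gamma$, and waits if $u>\theta_\gamma$.

For any policy, define the \emph{regret} of cycle $n$ at price $\gamma$ by
\[
R_n=(W_n-W_n^*)Z_n+\gamma J_n+\beta v_n .
\]
All three terms are nonnegative, and the first equals $|Z_n|\I_{\{W_n\ne W_n^*\}}$.

\begin{framed}
\begin{lemma}\label{lem:regret}
For every admissible policy and every $\gamma\ge0$,
\[
\Aave\ \ge\ 1+\rho+c(\gamma)-\gamma+\av{R},
\]
with equality if the policy is simple.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We have $H(y_{n+1})\ge(1-W_n)H(u_n)+\beta v_n$, and
\[
W(d+\gamma)+(1-W)H(u)=\min\{H(u),d+\gamma\}+(W-W^*)Z.
\]
Together with \eqref{eq:K} and \eqref{eq:bell}, these give
\[
\E[K_n+\gamma(\rho+W_n+J_n)+H(y_{n+1})\mid\mathcal F_n]\ \ge\ c+H(y_n)+\E[R_n\mid\mathcal F_n].
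\]
Now average and apply Lemma~\ref{lem:cycle}. A simple policy has $v_n=0$, so the display is an equality. It also has $\Aave=1+\rho+\av{K}$, by Appendix~\ref{app:cycle}.
\end{IEEEproof}

Setting $y=0$ in \eqref{eq:bell} shows that $0\le c(\gamma)-\gamma\rho-\kappa\le\Lambda\rho$. So $c(\gamma)-\gamma$ has a largest maximizer $\gamma^*$, and $\gamma^*\le\Lambda\rho/(1-\rho)$. We write $\theta=\theta_{\gamma^*}$.

\begin{framed}
\begin{theorem}\label{thm:min}
If $\E[S^2]<\infty$ and $0<\rho<1$, then
\[
A_{\min}=1+\rho+\max_{\gamma\ge0}\{c(\gamma)-\gamma\}.
\]
Moreover, $\Prob[S\le\theta]\ge\beta$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Lemma~\ref{lem:regret} gives the lower bound. For the upper bound, take $\gamma'=\gamma^*$ in \eqref{eq:super}. This shows that greedy rules have $\ell<1$ for $\gamma>\gamma^*$, and $\ell\ge1$ for $\gamma<\gamma^*$.

For small $\eta>0$, take one greedy rule for $\gamma^*+\eta$ and one for $\gamma^*-\eta$. If $\gamma^*=0$, let the second be the greedy rule for $0$ that waits on ties. It waits whenever $d=0$, so it has $\ell\ge\rho+p_0>1$. Choose between the two rules by an independent coin toss in each cycle. As $\ell$ is continuous in the bias of the coin, we can arrange that $1-\eta<\ell<1$. Implement this mixed rule.

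We bound its regret at price $\gamma^*$. A greedy rule for a nearby $\gamma$ disagrees with $W^*$ only if
\begin{equation}\label{eq:near}
|Z|\le|\gamma-\gamma^*|+|H_\gamma(u)-H_{\gamma^*}(u)|.
\end{equation}
When $d=0$, a disagreement also needs $u\le\theta+1$. When $d>0$, the density of $u$ is at most $e^{-u}$. By Lemma~\ref{lem:bell}, the expected regret from disagreements tends to zero with $\eta$, uniformly in $y$. A forced wait has regret at most $\gamma^*$, and such waits have frequency $O(\eta)$ by Lemma~\ref{lem:impl}. Thus $\av{R}\to0$, and Lemma~\ref{lem:regret} gives the formula.

For $\gamma>\gamma^*$, a greedy rule has $\Prob_m[W=1]<1-\rho$, while $\Prob_m[d=0]=p_0$. Therefore
\begin{equation}\label{eq:stale}
\Prob_m[d=0,\ y+S\le\theta_\gamma]\ \ge\ \Prob_m[d=0,\ W=0]\ >\ \beta .
\end{equation}
Letting $\gamma\downarrow\gamma^*$ proves the last claim.
\end{IEEEproof}

\section{Age-Delay Tradeoff}
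\label{sec:trade}

We begin with two lemmas. The first shows that a policy with small delay must incur regret. The second transfers lower bounds from the delay to its variance.

\begin{framed}
\begin{lemma}\label{lem:drain}
Let $\gamma,\eta>0$ be such that $p=\E[e^{-S}\I_{\{S\le\theta_\gamma-2\eta\}}]$ is positive. Then the regret at price $\gamma$ of any admissible policy satisfies
\[
\av{R}\ \ge\ \frac{\beta\eta\,p^{\,4D+2}}{16D+8}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
Say that cycle $n$ has a \emph{mistake} if (i) $W_n=1$ and $u_n\le\theta_\gamma-\eta$, or (ii) $v_n>\eta$, or (iii) $N'_n\ge1$. Each of (i) and (ii) implies $R_n\ge\beta\eta$. Event (iii) has probability at most $\E[J_n]\le\E[R_n]/\gamma$, and $\gamma\ge\beta\theta_\gamma\ge\beta\eta$. So mistakes have frequency at most $2\av{R}/(\beta\eta)$.

Call a cycle \emph{quiet} if $S_n\le\theta_\gamma-2\eta$ and $N_n=0$. This has probability $p$, whatever the past. A quiet cycle without a mistake either lowers the backlog by one, or leaves it unchanged and ends with $y_{n+1}\le\eta$. In the second case, the next cycle must lower the backlog if it too is quiet and has no mistake.

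Let $q=\lfloor2D\rfloor$. The backlog cannot become negative. Hence, if $Q_n\le q$ and the $2q+2$ cycles from $n$ on are quiet, one of them has a mistake. Since $\av{Q}\le D$, the event $Q_n\le q$ has frequency at least $1/2$. It follows that $\frac12p^{2q+2}\le(2q+2)\cdot2\av{R}/(\beta\eta)$, which gives the claim.
\end{IEEEproof}

\begin{framed}
\begin{lemma}\label{lem:var}
If an admissible policy has $\Aave\le B/4$ and $D\ge B$, then $\VarD\ge(D-B)^2/(2B)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
For large $n$, the set of $t\in[0,n]$ with $A(t)\le B$ has expected length at least $n/2$. Each such $t>B$ lies in $[t_i,t_i+B]$ for a packet with $D_i\le B$. The number of packets generated by time $n$ differs from $n$ by $o(n)$ in mean. So a packet drawn from the first $n$ has delay at most $B$ with probability at least $1/(2B)-o(1)$. Along a subsequence, its mean delay tends to $D$.
\end{IEEEproof}

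\subsection{Strong Tradeoff for a Fixed Distribution}

\begin{framed}
\begin{theorem}\label{thm:strong}
Let $\E[S^2]<\infty$, $0<\rho<1$ and $\Prob[S<\theta]>0$. Then, as $\eps\downarrow0$,
\[
T(A_{\min}+\eps)=\Omega(\log(1/\eps)),\qquad V(A_{\min}+\eps)=\Omega(\log^2(1/\eps)).
\]
The condition $\Prob[S<\theta]>0$ can fail only if $F_S$ has an atom of mass at least $\beta$ at the left end of its support. In particular, it holds for every continuous $F_S$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
By Lemma~\ref{lem:regret} and Theorem~\ref{thm:min}, $\Aave\le A_{\min}+\eps$ implies $\av{R}\le\eps$ at price $\gamma^*$. Apply Lemma~\ref{lem:drain} with a small fixed $\eta$, and then Lemma~\ref{lem:var}. The remaining claims follow from $\Prob[S\le\theta]\ge\beta$.
\end{IEEEproof}

The server is idle for a fraction $1-\rho$ of the time, so the divergence does not come from a shortage of capacity. Its cause is the following.

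\emph{Sending an old packet may block a new one, and this does the least harm just after a recent update. An age-optimal scheduler sends old packets only at the least harmful moments, and uses no more of these moments than it needs. The queue of old packets is thus critically loaded by choice, however light the traffic is.}

\subsection{Exact Asymptotics}

Suppose now that $S$ has a density $f$. Let $H=H_{\gamma^*}$, and let $m$, $w$ and $\tau$ refer to the rule $W^*$ at price $\gamma^*$. Two numbers govern the tradeoff. The first is the variance of the backlog per cycle,
\[
\sigma^2=\frac{1}{\E_0[\tau]}\,\E_0\Big[\Big(1+\sum_{n=1}^{\tau}(N_n-1)\Big)^2\Big].
\]
The second measures how often the rule is nearly indifferent between its two actions. It is $\chi=\int\chi(y)\,m(dy)$, where
\[
\chi(y)=\I_{\{y<\theta\}}\,e^{-(\theta-y)}f(\theta-y)\frac{w(\theta)^2}{H'(\theta)}
+\int_{\{u:\,H(u)>\gamma^*+y\}}e^{-u}f\big(u+H(u)-\gamma^*-y\big)\,w(u)^2\,du .
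\]
Let $-a$ be the largest zero of the Airy function $\Ai$, so that $a=2.338\ldots$

\begin{framed}
\begin{theorem}\label{thm:sharp}
Let $0<\rho<1$. Suppose that $S$ has finite moments of all orders, and a bounded density that is continuous on $(0,\infty)$. Then $\sigma$ and $\chi$ are positive and finite, and
\[
\lim_{\eps\downarrow0}\ \sqrt{\eps}\;T(A_{\min}+\eps)=\sigma^2\sqrt{\frac{2a^3}{27\,\chi}},
\qquad V(A_{\min}+\eps)=\Theta(1/\eps).
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Appendix~\ref{app:local} shows that the constants are well defined and positive. Appendix~\ref{app:lower} proves the lower bound on $T$ over all admissible policies, and Lemma~\ref{lem:var} then gives the lower bound on $V$. Appendix~\ref{app:upper} constructs policies that match both bounds.
\end{IEEEproof}

The theorem covers exponential and log-normal service, and gamma and Weibull service with shape at least one.

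The constant has the following informal explanation. Shifting the decision boundary gives the backlog a small drift $b$, at a cost in age of about $b^2/(2\chi)$. A diffusion with variance $\sigma^2$ has stationary density $\psi^2$ when its drift is $\sigma^2\psi'/\psi$. The cost in age is then $\frac{\sigma^4}{2\chi}\int\psi'^2$, and the delay is $\int x\psi^2$. The best $\psi$ with $\psi(0)=0$ is a rescaled Airy function.

\subsection{Designing the Service Time Distribution}

A distribution with a large enough atom can escape Theorem~\ref{thm:strong}, as Section~\ref{sec:special} shows. However, a distribution that does so is never age-optimal.

\begin{framed}
\begin{lemma}\label{lem:design}
If $F_S$ minimizes $A_{\min}$ among distributions with mean $\rho$, then $\Prob[S<\theta]>0$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:design}.
\end{IEEEproof}

\begin{framed}
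\begin{theorem}\label{thm:design}
For every $\rho\in(0,1)$, both $T^*(\AoI)$ and $V^*(\AoI)$ tend to infinity as $\AoI\downarrow A^*_{\min}$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
By Lemma~\ref{lem:var}, it is enough to treat $T^*$. Suppose that distributions $F_j$ and policies $\pi_j$ have ages tending to $A^*_{\min}$ and bounded delays. Since $A_{\min}(F_j)\ge\kappa_j$, the second moments are bounded. Along a subsequence, $F_j$ converges weakly to some $F$ with mean $\rho$.

By Lemma~\ref{lem:bell}, Theorem~\ref{thm:min} and the bound on the maximizing price, $A_{\min}(F_j)-\kappa_j\to A_{\min}(F)-\kappa$. Fatou's lemma gives $\liminf\kappa_j\ge\kappa$. Hence $F$ is a minimizer and $\kappa_j\to\kappa$.

Let $\gamma^*$ and $\theta$ be those of $F$, and use the price $\gamma^*$ for every $F_j$. Then $c_j(\gamma^*)\to c(\gamma^*)$, so the regret of $\pi_j$ tends to zero by Lemma~\ref{lem:regret}. The thresholds converge to $\theta$, and $\beta_j\to\beta$. By Lemma~\ref{lem:design}, $F$ gives positive mass to $[0,\theta-3\eta)$ for some $\eta>0$. So the number $p$ of Lemma~\ref{lem:drain} stays bounded away from zero for large $j$, and then so does the regret. This is a contradiction.
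\end{IEEEproof}

\section{Special Cases of No Strong Tradeoff}
\label{sec:special}

\subsubsection{Work-Conserving Servers}
If idling is forbidden and $F_S$ is fixed, the distribution of the queue length does not depend on the order of service. The mean number of packets in the system is then fixed by the Pollaczek-Khinchine formula~\cite{kleinrock}, and scheduling for age does not increase it. Theorem~\ref{thm:strong} shows what is given up. For continuous service times, no policy with finite delay attains $A_{\min}$, and this includes non-preemptive LCFS.

\subsubsection{Deterministic Service}
Here the answer depends on the load. Let $\rho_c\approx0.659$ be the root of $(1-\rho)e^{\rho}=\rho$ in $(0,1)$.

\begin{framed}
\begin{theorem}\label{thm:det}
Let $S=\rho$ with probability one. If $\rho<\rho_c$, then
\[
A_{\min}=1+\rho+\tfrac12\rho^2-\beta+\beta(\rho^2-\beta),\qquad\beta=\rho-1+e^{-\rho},
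\]
and a policy with finite delay attains this age. If $\rho_c<\rho<1$, both tradeoffs are strong.
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Low load:} Take $\gamma=\beta\rho$ and $H(y)=\beta y$. The minimum in \eqref{eq:bell} is $\gamma$ when $d=0$, and $\beta u$ when $d>0$. So \eqref{eq:bell} holds, with $c-\gamma=\kappa+\beta(\rho^2-\beta)$. The rule $W^*$ waits exactly when $d=0$ and $y>0$. Its waiting probability $r$ solves $r=e^{-\rho}(1-r)$, so $\ell=\rho+1/(1+e^\rho)$. This is less than one for $\rho<\rho_c$. A forced wait occurs only when $Z=0$, and has no regret. By Lemmas~\ref{lem:impl} and~\ref{lem:regret}, implementing $W^*$ gives finite delay and attains the lower bound $1+\rho+c-\gamma$.

\textbf{2. High load:} Suppose $\theta\le\rho$, and let $0<\eta<\rho$. For $\gamma$ slightly above $\gamma^*$ we have $\theta_\gamma\le\rho+\eta$, so \eqref{eq:stale} gives $\beta<e^{-\rho}m([0,\eta])$. A state $y\le\eta$ follows either a wait, or an arrival in the last $\eta$ time units of a service. Hence $m([0,\eta])\le1-\rho+\eta$. Letting $\eta\downarrow0$ gives $\beta\le(1-\rho)e^{-\rho}$, which means $\rho\le\rho_c$. For $\rho>\rho_c$ we thus have $\theta>\rho$, and Theorem~\ref{thm:strong} applies.
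\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We studied a non-preemptive server with Poisson updates that may idle and must deliver every packet. For continuous service times with finite variance, approaching the minimum age makes the queue of old packets critical at any load. For bounded continuous densities with finite moments, the delay then grows as $\eps^{-1/2}$, with a constant that we identified, and its variance grows as $\eps^{-1}$. Designing the service time distribution does not remove the divergence.

These results describe the curve near its endpoint. They do not say that the age saved over work-conserving LCFS is large. The rate of divergence in the joint design problem, and the case of general renewal updates, remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem:cycle}}
\label{app:cycle}

\textbf{1. Backlog:} The first $n$ starts are no later than the starts of packets $1,\dots,n$, taken in increasing order. So $\sum_{k\le n}(b_k-t_k)\le\sum_{k\le n}D_k$. Optional stopping gives $\E[Q_n]=\E[b_n]-n=\E[b_n-t_n]$. Hence $\av{Q}\le D$ and $\sum_{k\le n}\E[Q_k]=O(n)$. As $Q_{n+j}\ge Q_n-j$, this forces $\E[Q_n]=O(\sqrt n)$. Since $b_n\ge t_n$, it follows that $b_n/n\to1$ in $L^1$. Averaging $\E[b_{n+1}-b_n]=\rho+\E[W_n+J_n]$ gives $\av{W+J}=1-\rho$.

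\textbf{2. State:} An inter-generation gap of length $X$ contributes $X^3/3$ to $\int(t-g(t))^2dt$. By Wald's identity, this integral over $[0,b_{n+1}]$ has mean at most $2(\E[b_{n+1}]+1)$. The part of the $k$th service before any arrival has mean length $1-p_0$, and contributes at least $(1-p_0)\E[y_k^2]$. This proves both claims about $y$.

\textbf{3. Age:} Only packets generated by time $b_n$ can enter the first $n$ services. So, for $t$ in cycle $n$,
\begin{equation}\label{eq:age}
A(t)\ \ge\ [t-g(t)]+[g(t)-g(b_n)]+[g(b_n)-g(b_{n-1})]\,\I_{\{t<b_n+S_n\}} .
\end{equation}
Before $b_1$, we keep only the first term. Integrate up to $\bar t=(1+\eta)n$, and note that $\Prob[b_{n+1}\le\bar t-B]\to1$ for any fixed $B$. The first term has time average one.

On $\{b_{n+1}\le\bar t\}$, the second term integrates to at least $\sum_{k\le n}K_k$. Let $\xi_k$ be the exponential time from the end of service $k$ to the next packet. Then $K_k\le y_k(S_k+\xi_k)+S_k(S_k+\xi_k)$. The averages of the first summands are bounded in $L^2$ by step~2, and the second summands are identically distributed and integrable. So $\frac1n\sum_{k\le n}K_k$ is uniformly integrable, and the event $\{b_{n+1}>\bar t\}$ is negligible.

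Since $S_k$ is independent of $\mathcal F_k$ and $g(b_n)\ge t_n$, the third term contributes at least
\[
\E[\min\{S,B\}]\;\E\big[t_n\I_{\{b_n\le\bar t-B\}}\big]=\E[\min\{S,B\}]\,(n+o(n)).
\]
Letting $B\to\infty$ and $\eta\downarrow0$ gives $\Aave\ge1+\rho+\av{K}$.

Even if $\E[S^2]=\infty$, the same argument gives $\Aave\ge\av{\min\{K,B\}}$. Each $K_n$ dominates $\int_0^{S_n}(g(b_n+t)-b_n)^+dt$, whose law does not depend on $n$ and has mean $\kappa=\infty$. The age is then infinite.

\textbf{4. Simple policies:} Here \eqref{eq:age} is an equality and $J_n=0$. A regeneration period contains as many cycles as packets, so its mean length equals its mean number of cycles. By the renewal-reward theorem, the second term in \eqref{eq:age} has time average $\av{K}$. The third has expected integral at most $\rho t$ over $[0,t]$. So $\Aave\le1+\rho+\av{K}$. The delays within a period add up to $\sum_k(b_k+S_k-t_k)$ over that period, and renewal-reward gives $D=\rho+\av{Q}$.

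\subsection{Proof of Lemma~\ref{lem:bell}}
\label{app:bell}

The concave functions with $H(0)=0$ and slopes in $[\beta,\Lambda]$ form a convex set that is compact under locally uniform convergence. Map $H$ to the right side of \eqref{eq:bell} minus its value at $y=0$. With no arrival during the service, the minimum is $\min\{H(y+S),\gamma\}$. With an arrival, it is $\min\{H(u),y+S-u+\gamma\}$, where $u$ does not depend on $y$. Both are concave and nondecreasing in $y$. So the image has slopes between $\beta$ and $\beta+p_0\Lambda+1-p_0=\Lambda$. The map is continuous, and the Schauder-Tychonoff theorem gives a fixed point, which solves \eqref{eq:bell}.

A greedy rule is regular, with $\bar u=\gamma/\beta$. Averaging \eqref{eq:bell} under the stationary law of any regular rule gives
\begin{equation}\label{eq:cmin}
c(\gamma)\le\E_m[\kappa+\beta y+dW]+\gamma\ell ,
\end{equation}
with equality for a greedy rule. This determines $c(\gamma)$ and proves \eqref{eq:super}.

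Let $H$ and $\tilde H$ be two solutions. Under a rule that is greedy for $H$, the sequence $(H-\tilde H)(y_n)$ is a supermartingale. It vanishes just after the first wait. The exponential tail of $\tau$ and the bound $y_{n+1}\le\max\{\bar u,S_n\}$ justify optional stopping, so $H\ge\tilde H$. By symmetry, $H=\tilde H$.

Along a convergent sequence of pairs $(\gamma,F_S)$, the solutions $(c-\kappa,H)$ are relatively compact. Every limit point solves the limiting equation, by uniform integrability of $S$. Uniqueness then gives continuity.

\subsection{Properties of the Optimal Rule}
\label{app:local}

In Appendices~\ref{app:local}--\ref{app:upper}, the hypotheses of Theorem~\ref{thm:sharp} hold and the price is $\gamma^*$. Theorem~\ref{thm:min} gives $\Prob[S<\theta]>0$, so $\theta$ and $\gamma^*$ are positive.

When $d=0$, $Z=\gamma^*-H(y+S)$ decreases in $S$ at rate at least $\beta$. When $d>0$, $Z=y+S-u+\gamma^*-H(u)$ decreases in $u$ at rate at least one. The densities are bounded, so
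\begin{equation}\label{eq:anti}
\Prob_y[\,|Z|\le z\,]\le Cz\qquad\text{for all }y,z\ge0 .
\end{equation}
We draw four conclusions.

\textbf{1. $H$ is differentiable:} The minimum in \eqref{eq:bell} is Lipschitz in $y$. It is almost surely differentiable at any given $y$, because ties have probability zero and $y+S$ avoids the countably many kinks of $H$. Dominated convergence applies.

\textbf{2. The rule $W^*$ has $\ell=1$:} By \eqref{eq:near} and \eqref{eq:anti}, greedy rules for $\gamma\to\gamma^*$ disagree with $W^*$ with probability $o(1)$, uniformly in $y$. Their mean cycle lengths therefore converge to that of $W^*$. These lengths are at least one for $\gamma<\gamma^*$, and less than one for $\gamma>\gamma^*$. So $\ell=1$, and by \eqref{eq:w},
\[
\Delta^*=N-1+w(y)-(1-W^*)w(u)
\]
has $\E_y[\Delta^*]=0$. Put $\sigma^2(y)=\E_y[(\Delta^*)^2]$. Starting from $y=0$, the sum $\sum_{n\le\tau}\Delta^*_n$ telescopes to $1+\sum_{n\le\tau}(N_n-1)$. Orthogonality of martingale increments gives $\sigma^2=\int\sigma^2(y)\,m(dy)$. The sum is not identically zero, so $\sigma>0$.

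\textbf{3. $w$ is Lipschitz:} Run one cycle from $y$ and from $y+t$, with the same service time and arrivals. By \eqref{eq:anti}, the decisions differ with probability at most $Ct$. The values of $u$ coincide if there is an arrival, and differ by $t$ otherwise. By \eqref{eq:w}, $\varpi(t)=\sup_y|w(y+t)-w(y)|$ satisfies $\varpi(t)\le p_0\varpi(t)+Ct$, which proves the claim. The same coupling shows that $\sigma^2(y)$ is continuous. So is $P\zeta(y)=\E_y[\zeta((1-W^*)u)]$, for bounded Lipschitz $\zeta$.

\textbf{4. Shifting the boundary:} Define
\[
W^\delta=\I_{\{Z+\delta w(u)<0\}},\qquad\Gamma_y(\delta)=\E_y[(W^*-W^\delta)w(u)].
\]
By \eqref{eq:anti}, $|\Gamma_y(\delta)|\le C|\delta|$. When $d=0$, the two rules disagree for $y+S$ in an interval next to $\theta$, of length $|\delta|w(\theta)/H'(\theta)+o(\delta)$. When $d>0$, the pair $(u,S)$ has density $e^{-u}f(s)$ on $\{u<s\}$. The rules then disagree for $S$ in an interval next to $u+H(u)-\gamma^*-y$, of length $|\delta|w(u)$. By continuity of $f$ and dominated convergence,
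\begin{equation}\label{eq:Gamma}
\Gamma_y(\delta)/\delta\to\chi(y)\quad\text{as }\delta\to0,\text{ locally uniformly on }\{y\ne\theta\}.
\end{equation}
The function $\chi(\cdot)$ is bounded, and continuous away from $\theta$. Also $m(\{\theta\})=0$, as $u$ has a density. Fubini's theorem gives
\begin{equation}\label{eq:flip}
\E_y[(W^\delta-W^*)(Z+\delta w(u))]=-\int_0^\delta\Gamma_y(t)\,dt,\qquad
\E_y[(W^\delta-W^*)Z]=\delta\Gamma_y(\delta)-\int_0^\delta\Gamma_y(t)\,dt .
\end{equation}
To leading order, these are $-\chi(y)\delta^2/2$ and $\chi(y)\delta^2/2$.

It remains to show that $\chi>0$. The density is positive on an interval inside $(0,\theta)$. Choose $s$ in this interval so that $\theta=ks+r$, with an integer $k\ge1$ and $0<r<s$. With positive probability, a service with an arrival ends with $u$ near $r$, and is followed by $k-1$ services of length near $s$ without arrivals. The rule starts after each of them, since $u<\theta$. So $m$ charges every neighborhood of $\theta-s$, a point at which $\chi(\cdot)$ is positive and continuous.

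\subsection{Lower Bound in Theorem~\ref{thm:sharp}}
\label{app:lower}

Consider admissible policies with $\Aave\le A_{\min}+\eps$, where $\eps\to0$. Define $h$ by
\[
\eps=\frac a3\cdot\frac{\sigma^4h^2}{2\chi}.
\]
By Lemma~\ref{lem:regret}, $\av{R}\le\eps$. Hence $\av{N'}=\av{J}=O(h^2)$ and $\av{v}=O(h^2)$. By \eqref{eq:anti}, the event $W\ne W^*$ has frequency at most $Ch+\eps/h=O(h)$. Put $x_n=h(Q_n-w(y_n))$. As $w$ is Lipschitz, \eqref{eq:dyn} gives
\begin{equation}\label{eq:x}
x_{n+1}-x_n=h\big[\Delta_n^*+(W_n-W_n^*)w(u_n)+O(N'_n+v_n)\big].
\end{equation}

\textbf{1. The backlog and the state decouple:} Let $\omega$ be bounded and Lipschitz, and let $\zeta$ be bounded and continuous away from $\theta$. We claim that
\begin{equation}\label{eq:dec}
\av{\omega(x)\zeta(y)}=\av{\omega(x)}\int\zeta\,dm+o(1).
\end{equation}
We may assume $\omega\ge0$. By the bound on $\av{y^2}$, the functionals $\zeta\mapsto\av{\omega(x)\zeta(y)}$ on bounded continuous functions form a tight family of finite measures. For bounded Lipschitz $\zeta$, the increments of $\omega(x_n)\zeta(y_n)$ average to zero. By the estimates above, this gives $\av{\omega(x)(P\zeta-\zeta)(y)}=O(h)$. Since $P\zeta$ is continuous, every limit measure is invariant for $P$, and hence is a multiple of $m$. This proves \eqref{eq:dec} for continuous $\zeta$. As $m(\{\theta\})=0$, continuous approximation from above and below gives the general case.

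Taking $\omega=1$ shows that, in the limit, $y$ lies in a compact set avoiding $\theta$ with frequency as close to one as we wish. We may therefore use \eqref{eq:Gamma} inside averages.

\textbf{2. A test function inequality:} Let $\phi$ be smooth, with $\phi$, $\phi'$ and $\phi''$ bounded, and let $\Phi'=\phi$. By Lemma~\ref{lem:cycle}, $\av{\Phi(x_{n+1})-\Phi(x_n)}=0$. Expand this to second order using \eqref{eq:x}. The term in $N'+v$ and the Taylor remainder average to $O(h^3)$. In the quadratic term, the part containing $W-W^*$ averages to $O(h^{5/2})$, by the Cauchy-Schwarz inequality. Using $\E_y[\Delta^*]=0$ and \eqref{eq:dec}, we obtain
\begin{equation}\label{eq:ito}
h\av{\phi(x)(W-W^*)w(u)}=-\tfrac12h^2\sigma^2\av{\phi'(x)}+o(h^2).
\end{equation}

Let $\delta_n=h\sigma^2\phi(x_n)/\chi$, which is $\mathcal F_n$-measurable. The choice $W=W^\delta$ minimizes $(W-W^*)(Z+\delta w(u))$. By \eqref{eq:Gamma}, \eqref{eq:flip} and \eqref{eq:dec},
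\[
\av{(W-W^*)(Z+\delta w(u))}\ \ge\ -\frac{\sigma^4h^2}{2\chi}\av{\phi(x)^2}+o(h^2).
\]
Subtracting $\sigma^2/\chi$ times \eqref{eq:ito} gives
\begin{equation}\label{eq:key}
\eps\ \ge\ \av{(W-W^*)Z}\ \ge\ \frac{\sigma^4h^2}{2\chi}\av{\phi'(x)-\phi(x)^2}+o(h^2).
\end{equation}

\textbf{3. Choice of test function:} Fix $\eta>0$. The function $\phi_0(x)=-\Ai'(x-a+\eta)/\Ai(x-a+\eta)$ is smooth on $[-\eta/2,\infty)$, which contains every $x_n$ when $h$ is small. Airy's equation gives $\phi_0'-\phi_0^2=a-\eta-x$. We use the standard expansion $-\Ai'(z)/\Ai(z)=\sqrt z+1/(4z)+O(z^{-5/2})$. It shows that $\phi_0>0$ and $0<\phi_0'\le\eta$ beyond some point.

Let $\phi=\phi_0$ up to that point. Beyond it, multiply the derivative by a smooth cutoff with values in $[0,1]$, so that $\phi$ is eventually constant. In this region, $\phi'-\phi^2\ge-\phi_0^2\ge a-2\eta-x$. Thus $\phi'-\phi^2\ge a-2\eta-x$ everywhere on $[-\eta/2,\infty)$.

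Since $\av{x}\le hD$, \eqref{eq:key} now gives $a/3\ge a-2\eta-hD+o(1)$. Hence $\liminf hD\ge2a/3$. By the definition of $h$, this is
\[
\liminf_{\eps\downarrow0}\sqrt\eps\,D\ \ge\ \sigma^2\sqrt{2a^3/(27\chi)} .
\]

\subsection{Upper Bounds in Theorem~\ref{thm:sharp}}
\label{app:upper}

Let $\psi$ be smooth and positive on $(0,\infty)$, with $\int\psi^2=1$. Suppose it is proportional to $x$ near zero, and to a decaying exponential for large $x$. Put $\phi=-\psi'/\psi$. Then $\phi(x)=-1/x$ on some interval $(0,x_0]$, and $\phi$ is a positive constant for large $x$.

A \emph{round} is a run of cycles that begins with $y=0$ and ends with the next wait. In a round that begins with backlog $q$, our policy implements the rule $W^{\delta(q)}$, where
\[
\delta(q)=\frac{\sigma^2}{\chi}\,h\,\phi(hq)\,\I_{\{q>q_0\}} .
\]
Here $q_0$ is a large constant and $h\to0$. Since $|\delta(q)|\le C(h+1/q_0)$, all the shifts are small.

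\textbf{1. One round:} First ignore forced waits, and let $\bar\tau=1/(1-\rho)$. Uniformly in small $\delta$, the number of cycles $\tau$ has an exponential tail. The duration of the round, its number of packets, and the change $\Delta$ in backlog therefore have bounded moments of all orders. By \eqref{eq:M}, $\E[\Delta]=-\E\sum_{n\le\tau}\Gamma_{y_n}(\delta)$. By \eqref{eq:anti}, the round agrees with a round of $W^*$ except with probability $O(|\delta|)$. So \eqref{eq:Gamma} and \eqref{eq:flip} give, as $\delta\to0$,
\begin{equation}\label{eq:round}
\E[\tau]\to\bar\tau,\quad \E[\Delta]=-\bar\tau\chi\delta+o(\delta),\quad
\E[\Delta^2]\to\bar\tau\sigma^2,\quad
\E\sum_{n\le\tau}R_n=\tfrac12\bar\tau\chi\delta^2+o(\delta^2).
\end{equation}

A forced wait can occur only if $\tau>q$. It ends the round with backlog zero, and adds regret at most $\gamma^*$. So it changes the quantities in \eqref{eq:round} by $O(e^{-q/C})$, and preserves the moment bounds. The backlogs at the beginnings of rounds form a Markov chain. For $q>q_0$, as $h+1/q\to0$, its increments satisfy
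\begin{equation}\label{eq:chain}
\E[\Delta]=-\bar\tau\sigma^2h\phi(hq)+o(h+1/q),\qquad\E[\Delta^2]=\bar\tau\sigma^2+o(1).
\end{equation}

\textbf{2. Large backlogs are rare:} Write $x=hq$. By \eqref{eq:chain}, $\E[\Delta]\le-h/C$ for large $x$, and $\E[\Delta]\le C(h+1/q)$ for all $q>q_0$. So the drift of $x^4$ is at most $h^2(C-x^3/C)$. The state $0$ can be reached from every state, because a round with no arrival during its services, and a first service shorter than $\theta/2$, lowers a positive backlog. By Foster's criterion the chain is positive recurrent, and so the policy is simple. In stationarity,
\begin{equation}\label{eq:mom}
\E[x^3]\le C .
\end{equation}

\textbf{3. Small backlogs are rare:} Let $U(q)=\max\{q,q_0\}^{-1/2}$. Its drift is at most zero for $q\le q_0$, where $U$ takes its largest value. For $q>q_0$,
\[
U(q+\Delta)-U(q)\le-\tfrac12\Delta q^{-3/2}+\tfrac38\Delta^2q^{-5/2}+C(|\Delta|^3+\Delta^4)q^{-7/2}.
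\]
This follows from Taylor's theorem if $|\Delta|\le q/2$, and from $U\le1$ otherwise. For $q_0<q\le x_0/h$, \eqref{eq:chain} bounds the drift by $\bar\tau\sigma^2q^{-5/2}(-\frac12+\frac38+o(1))$. We fix $q_0$ so large that this is at most $-q^{-5/2}/C$. For $q>x_0/h$, the drift is at most $Ch^{5/2}$. The stationary mean of the drift is zero, so $\E[q^{-5/2}\I_{\{q>q_0\}}]=O(h^{5/2})$.

From $q\le q_0$, the transition law does not depend on $h$ and has unbounded support. The chain therefore jumps into a fixed finite set above $q_0$ with probability bounded away from zero. By stationarity, $\Prob[q\le q_0]=O(h^{5/2})$ as well. Hence
\begin{equation}\label{eq:neg}
\E[(1+q)^{-5/2}]=O(h^{5/2}).
\end{equation}

\textbf{4. The limit law:} By \eqref{eq:mom} and \eqref{eq:neg}, the stationary laws of $x$ are tight in $(0,\infty)$. Let $\nu$ be a limit point. Take $\zeta$ smooth with compact support in $(0,\infty)$, and apply stationarity to an antiderivative of $\zeta$. Expanding with \eqref{eq:chain} and dividing by $h^2$ gives $\int(\zeta'-2\phi\zeta)\,d\nu=0$. Thus $\nu'+2\phi\nu=0$ in the sense of distributions, and $\nu$ has density $\psi^2$.

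By \eqref{eq:mom} and \eqref{eq:neg}, both $x$ and $\phi(x)^2\I_{\{q>q_0\}}$ are uniformly integrable. Forced waits contribute regret $O(\E[e^{-q/C}])=O(h^{5/2})$. Renewal-reward, \eqref{eq:round} and Lemma~\ref{lem:regret} now give
\[
\Aave-A_{\min}=\frac{\sigma^4h^2}{2\chi}\Big(\int\psi'^2+o(1)\Big),\qquad
D=\frac1h\Big(\int x\psi^2+o(1)\Big).
\]
Choosing $h$ as a suitable multiple of $\sqrt\eps$, we get
\[
\limsup_{\eps\downarrow0}\ \eps\,T(A_{\min}+\eps)^2\ \le\ \frac{\sigma^4}{2\chi}\Big(\int\psi'^2\Big)\Big(\int x\psi^2\Big)^2 .
\]

The normalized function $\Ai(x-a)$ can be approximated by such $\psi$ in the norm $(\int\psi'^2+(1+x)\psi^2)^{1/2}$, by modifying it near zero and near infinity. For that function, Airy's equation and integration by parts give $\int\psi'^2+\int x\psi^2=a$. By the arithmetic-geometric mean inequality, $(\int\psi'^2)(\int x\psi^2)^2\le4a^3/27$. This matches the lower bound.

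\textbf{5. Variance:} Suppose a packet is still waiting at the end of the round in which it was generated, and let $q'$ be the backlog then. Starts with $d=0$ serve the oldest packet, so ours is served within $q'$ such starts. While it waits, each round contains such a start with probability at least $\E[e^{-S}\I_{\{S<\theta/2\}}]>0$. By Minkowski's inequality, its remaining delay has conditional second moment at most $C(1+q')^2$.

The squared delays of the packets generated in a round that begins with backlog $q$ thus have total mean at most $C(1+q^2)$. By \eqref{eq:mom} and renewal-reward, $\VarD=O(h^{-2})=O(1/\eps)$.

\subsection{Proof of Lemma~\ref{lem:design}}
\label{app:design}

Suppose that $\Prob[S<\theta]=0$ under $F=F_S$. We construct a distribution with the same mean and a smaller $A_{\min}$.

By Theorem~\ref{thm:min}, $F$ has an atom at $\theta$. The greedy rule for $\gamma^*$ that waits on ties never starts when $d=0$, so it has $\ell>1$. By \eqref{eq:super}, $\gamma^*$ is the only maximizer of $c(\gamma)-\gamma$.

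Write \eqref{eq:bell} as $c(\gamma)+H_\gamma(y)=\int\Psi_\gamma(y,s)\,F(ds)$, where
\[
\Psi_\gamma(y,s)=\gamma s+\kappa(s)+\beta(s)y+e^{-s}\min\{H_\gamma(y+s),\gamma\}
+\int_0^se^{-u}\min\{H_\gamma(u),\,y+s-u+\gamma\}\,du .
\]
Let $\iota_s$ be the unit mass at $s$. For small $\eta>0$, we find a signed measure $\nu$ with zero mass and zero mean such that
\begin{equation}\label{eq:gain}
\int\Psi_{\gamma^*}(y,s)\,\nu(ds)\ \le\ C(1+y)\eta^2-\frac{\eta}{C}\,\I_{\{y=0\}} .
\end{equation}

\textbf{1. The case $\theta>0$:} Split the atom, by taking $\nu=\iota_{\theta-\eta}-2\iota_\theta+\iota_{\theta+\eta}$. The left side of \eqref{eq:gain} is then a second difference in $s$. The first three terms of $\Psi$ contribute $O((1+y)\eta^2)$. The integral contributes at most $C\eta^2$, since its integrand is concave in $s$ and locally Lipschitz in $(u,s)$, uniformly in $y$. Up to $O(\eta^2)$, the remaining term contributes $e^{-\theta}$ times the second difference of $\min\{H_{\gamma^*}(y+s),\gamma^*\}$. That difference is nonpositive by concavity. At $y=0$, it equals $H_{\gamma^*}(\theta-\eta)-\gamma^*\le-\beta\eta$.

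\textbf{2. The case $\theta=0$:} Here $\gamma^*=0$. Take $\nu=\iota_\eta-\iota_0+(\eta/\rho)(\iota_0-F)$. We have $\Psi_0(y,0)=0$, $\Psi_0(y,\eta)\le C(1+y)\eta^2$ and $\int\Psi_0(y,s)\,F(ds)\ge\kappa$. These give \eqref{eq:gain}.

\textbf{3. The improvement:} In both cases, for small $t>0$, $F_t=F+t\nu$ is a distribution with mean $\rho$ and finite second moment, and $F_t\ge F/2$ as measures. Its maximizing price lies in a bounded range that does not depend on $t$ or $\eta$. For $\gamma$ in this range, take a greedy rule computed for $F$, and run it with service distribution $F_t$. Its stationary law $m_{t,\gamma}$ has bounded mean and an atom at zero of mass bounded below, uniformly in $t$, $\gamma$ and $\eta$. Applying \eqref{eq:cmin} to this rule under $F_t$ gives
\[
c_t(\gamma)\le c(\gamma)+t\iint\Psi_\gamma(y,s)\,\nu(ds)\,m_{t,\gamma}(dy).
\]

Fix $\eta$ so small that the right side of \eqref{eq:gain} has a negative integral, bounded away from zero, under all these laws. By Lemma~\ref{lem:bell}, $\int\Psi_\gamma\,d\nu\to\int\Psi_{\gamma^*}\,d\nu$ uniformly in $y$ as $\gamma\to\gamma^*$. So $c_t(\gamma)\le c(\gamma)-t/C$ in a neighborhood of $\gamma^*$. Outside this neighborhood, $c_t(\gamma)\le c(\gamma)+Ct$, while $c(\gamma)-\gamma$ stays a fixed amount below its maximum. For small $t$, Theorem~\ref{thm:min} therefore gives $A_{\min}(F_t)<A_{\min}(F)$.

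\end{document}
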